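\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\eta_{\uparrow}}
\newcommand{\ed}{\eta_{\downarrow}}

\begin{document}

\begin{flushleft}
{\Large\bf Sharp limits to stable cooperation in indirect reciprocity with noisy public reputations}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Existing theory can decide whether a given binary social norm is evolutionarily stable under noise.
We ask how much cooperation the best norm can sustain, with any number $K$ of reputations.
We study the donation game in an infinite population with public, possibly stochastic assessment and irreducible reputation dynamics.
Stability means strict Nash equilibrium.
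Actions are observed through a finite informative signal, every value of which can follow cooperation.
Assessment errors replace the new reputation by a uniformly random one with probability $2\mu$.
For $\mu=0$, we characterize exactly which action rules and reputation distributions some assessment rule can stabilize.
We deduce that the least stable defection rate is asymptotic to $\kappa/K$.
For small $\mu>0$, its infimum over all $K$ is $\kappa'\sqrt{\mu}+O(\mu)$.
Both constants are explicit, and in general the least defection rate has order $1/K+\sqrt{\mu}$.
These laws hold whenever the benefit exceeds the cost.
Costly punishment cannot improve either leading term.

\section*{Author summary}

When helpful acts are sometimes misread, a reputation system must sanction some innocent people.
We calculate how much cooperation is necessarily lost in this way in a large community with shared reputations.
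If donors look only at the recipient's reputation, a fixed share is lost, however fine the reputation scale.
If they also look at their own, the loss can fall in inverse proportion to the number of reputations, until it meets a floor set by errors in recording them.
The norms that achieve this are ladders on which almost everyone helps almost everyone, while those near the top are excused from helping those near the bottom.

\section{Introduction}

In indirect reciprocity, help is repaid by third parties who know the helper's reputation~\cite{NS}.
A social norm says whom to help and how to judge what donors do.
For binary public reputations, the stable norms are well understood.
Ohtsuki and Iwasa found the leading eight~\cite{OI04,OI06}, and Murase and Hilbe treated stochastic norms with rare errors~\cite{MH}.
Glynatsi, Hilbe and Murase~\cite{GHM} then obtained exact conditions for an evolutionarily stable strategy (ESS) at arbitrary error rates, by computing the long-term value $\Delta v$ of a good reputation.
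They left non-binary reputations open.
Ternary norms have been explored mainly by enumeration~\cite{TSM,MKB}, which does not extend to large scales.

A stability test for a given norm does not tell us what norms can achieve.
Under noise, the leading eight lose part of their cooperation, and they become unstable below a critical benefit-to-cost ratio.
Which of these losses are imposed by the noise, and which by the use of two reputations?

Here we answer this question by optimizing over all norms with $K$ public reputations.
We allow stochastic assessment, and we assume that no observation rules out cooperation.
The main tool is a conservation law for reputational value, which eliminates the assessment rule from the ESS conditions (Theorem~\ref{thm:exact}).
It leads to two sharp laws for the least stable defection rate $\ell^*(K,\mu)$, where $\mu$ is the rate of uniform assessment errors:
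\[
\ell^*(K,0)\sim\frac{\kappa}{K}\quad(K\to\infty),
\qquad
\inf_K\ell^*(K,\mu)\sim\kappa'\sqrt{\mu}\quad(\mu\to0).
\]
The lower bounds hold for all Nash equilibria.
The upper bounds come from strict equilibria whose reputation distribution converges from every initial condition.

Several ideas we use have precedents.
The valuation of reputations by dynamic programming appears in~\cite{OIN,GHM}.
Community enforcement is known to approach efficiency when records are accurate or nearly so~\cite{Kandori,CFW}.
That noise need not destroy surplus if sanctions act as transfers underlies the folk theorem of Fudenberg, Levine and Maskin~\cite{FLM}.
Closest to our question, Xiao and van der Schaar~\cite{XS} approach efficiency in a finite population with fixed reporting errors.
They let high-rated donors refuse low-rated recipients, and they show that such differential treatment is needed.
Their prescriptions, however, depend on the history of the whole population, whereas a social norm sees only the two reputations in a match.
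Ladders with an unserved bottom and an exempt top occur in token systems with error-free transfers~\cite{XSZ}.
Square-root losses are familiar from discounted repeated games~\cite{HT,Kawahara}, as is the $\chi^2$-divergence as a measure of monitoring quality~\cite{SW}.
Changing state only after the most informative signals is an idea of Hellman and Cover~\cite{HC}.
To our knowledge, the exact characterization and the two sharp laws, including their constants, are new.

Section~\ref{sec:model} describes the model.
Section~\ref{sec:analysis} derives the characterization and the two laws.
Section~\ref{sec:special} applies them to simple action rules, binary norms and costly punishment.
The two asymptotically optimal constructions are given in the appendices.

\section{Model}\label{sec:model}

We use the public assessment model of~\cite{OI04,GHM}, with reputations $1,\dots,K$.
Members of an infinite population are paired at random as donor and recipient.
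A donor who cooperates ($C$) pays $c>0$ to give the recipient $b>c$.
Defection ($D$) gives both players zero.

The community sees a signal $z$ from a finite set.
Its distribution is $f_C$ or $f_D$, according to the donor's intended action.
Throughout, we assume
\begin{equation}\label{eq:noise}
f_C\ne f_D,\qquad f_C(z)>0\ \text{ for every } z.
\end{equation}
This covers perception errors and, when $b$ and $c$ are read as expected values, failed attempts to help (Section~\ref{sec:binary}).
With the likelihood ratio $L(z)=f_D(z)/f_C(z)$, define the positive numbers
\[
\eu=1-\min_z L(z),\qquad \ed=\max_z L(z)-1,\qquad \eta=\eu+\ed,\qquad
\chi^2=\sum_z f_C(z)\,[1-L(z)]^2 .
\]
Let $z_\uparrow$ minimize $L$ and let $z_\downarrow$ maximize it.
Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $b,c,f_C,f_D$.

A norm has two parts.
The action rule $S(X,Y)\in[0,1]$ is the probability that a donor of reputation $X$ cooperates with a recipient of reputation $Y$.
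We call $(X,Y)$ the context.
The assessment rule $R(X'\mid X,Y,z)$ is the distribution of the donor's new reputation.
Assessment errors turn it into
\[
\widetilde R=\delta R+\lambda/K,\qquad \lambda=2\mu,\quad \delta=1-\lambda,\quad 0\le\mu<\tfrac12 .
\]
For $K=2$ the assessment is thus reversed with probability $\mu$, as in~\cite{GHM}.

If reputations have distribution $h$, a resident donor moves according to the matrix
\[
P(X,X')=\sum_{Y,z}h_Y\big[S(X,Y)f_C(z)+(1-S(X,Y))f_D(z)\big]\widetilde R(X'\mid X,Y,z),
\]
and the population follows $\dot h=hP-h$.
By a \emph{stationary state} we mean a rest point $h$ at which $P$ is irreducible.
Irreducibility is automatic when $\mu>0$, and it implies $h_X>0$ for all $X$.
The defection rate and the residents' payoff are
\[
\ell=\sum_{X,Y}h_Xh_Y\,[1-S(X,Y)],\qquad \pi=(b-c)(1-\ell).
\]

A rare mutant uses another action rule $S'$ and is judged by the same $R$.
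Its transition matrix $P'$ is obtained by replacing $S$ by $S'$ while keeping $h$.
If $H$ is a stationary distribution of $P'$, the mutant earns
\[
\pi'=\sum_{X,Y}H_Xh_Y\,[\,bS(Y,X)-cS'(X,Y)\,].
\]
A norm with a stationary state is an \emph{equilibrium} if $\pi'\le\pi$ for all $S'$ and $H$.
Following~\cite{GHM}, it is an \emph{ESS} if the inequality is strict whenever $S'\neq S$.
We write $\ell^*(K,\mu)$ for the infimum of $\ell$ over all ESS with $K$ reputations.
Unconditional defection (ALLD) with uniformly random assessment is always an ESS.

\section{Analysis}\label{sec:analysis}

We first assign a value to each reputation (Section~\ref{sec:value}) and derive the conservation law that these values obey (Section~\ref{sec:exact}).
We then determine the cost of a finite reputation scale (Section~\ref{sec:K}) and the cost of assessment errors (Section~\ref{sec:mu}).

\subsection{Long-term value of a reputation}\label{sec:value}

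Fix a stationary state.
A player of reputation $X$ refuses help, and is refused help, with probabilities
\[
n^{\rm out}(X)=\sum_Yh_Y[1-S(X,Y)],\qquad n^{\rm in}(X)=\sum_Yh_Y[1-S(Y,X)].
\]
Both have mean $\ell$ under $h$.
The player's current payoff exceeds the population average by
\begin{equation}\label{eq:e}
e(X)=c\,n^{\rm out}(X)-b\,n^{\rm in}(X)+(b-c)\ell .
\end{equation}
Write $\E$ for expectation in the stationary population.
Then $\E e=0$.
Moreover, every function $\phi$ of the reputation with values in $[0,1]$ satisfies
\begin{equation}\label{eq:budget}
\E[e\phi]\le\ell\,\big[c+(b-c)\E\phi\big].
\end{equation}
In words, one group can be favored over another only to the extent that help is withheld.

Since $P$ is irreducible and $\E e=0$, the equation
\begin{equation}\label{eq:v}
v=e+Pv
\end{equation}
has a solution, unique up to an additive constant.
For $K=2$, the difference of its two entries is the $\Delta v$ of~\cite{GHM}.
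The reputational gain from cooperating is
\[
I(X,Y)=\sum_{z}[f_C(z)-f_D(z)]\sum_{X'}\widetilde R(X'\mid X,Y,z)\,v(X').
\]
The following is the usual optimality criterion of dynamic programming.

\begin{lemma}\label{lem:ess}
In an equilibrium, $I(X,Y)\ge c$ whenever $S(X,Y)>0$.
A norm with a stationary state is an ESS if and only if $S$ is deterministic, $I>c$ wherever $S=1$, and $I<c$ wherever $S=0$.
\end{lemma}

\begin{proof}
Add $P'v-v$, which has mean zero under $H$, to the mutant's current payoff.
By Eq.~\eqref{eq:v},
\[
\pi'-\pi=\sum_{X,Y}H_Xh_Y\,[S'(X,Y)-S(X,Y)]\,[I(X,Y)-c].
\]
If $S'$ differs from $S$ only at $(X,Y)$, then $X$ can still be reached from every reputation, so $H_X>0$.
This proves the necessary conditions.
Conversely, under the strict conditions no term is positive.
If the sum vanishes, then $S'=S$ for all donors in the support of $H$.
That support is then closed under $P$, so it contains every reputation, and $S'=S$.
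\end{proof}

\subsection{ESS conditions without the assessment rule}\label{sec:exact}

Given a numbering of the reputations, define
\[
G_k=h_k\,[1-n^{\rm out}(k)],\qquad B_k=\sum_{j>k}h_j\,e(j).
\]
Thus $G_k$ is the amount of help given by reputation $k$, and $B_k$ is the total excess payoff of the reputations above it.
Note that $B_0=B_K=0$.
These quantities depend only on $h$ and $S$.

Consider an equilibrium, and number its reputations so that their values satisfy $v_1\le\dots\le v_K$.
Let $V'$ be the value of a resident donor's new reputation, and let $\E_j$ condition on the old reputation $j$.
Eq.~\eqref{eq:v} says that $\E_jV'=v_j-e(j)$.
Take $k<K$ and $t\in[v_k,v_{k+1}]$.
By stationarity, an update does not change the population mean of $(v-t)^+$.
Using $(V'-t)^+=V'-t+(t-V')^+$ for the donors above $k$, we obtain the conservation law
\begin{equation}\label{eq:conservation}
B_k=\sum_{j\le k}h_j\E_j(V'-t)^++\sum_{j>k}h_j\E_j(t-V')^+ .
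\end{equation}
Apply it with $t=v_k$ to $B_k$ and to $B_{k-1}$.
This gives
\begin{equation}\label{eq:flows}
h_k\E_k(V'-v_k)^+\le B_k,\qquad h_k\E_k(v_k-V')^+\le B_{k-1}.
\end{equation}
The first inequality is trivial for $k=K$, and the second for $k=1$.

Incentives require such movements.
If $S(k,Y)>0$, then, conditionally on the context $(k,Y)$ and on cooperation,
\[
c\le I(k,Y)=\E\big[(1-L(z))(V'-v_k)\big]\le\eu\,\E(V'-v_k)^++\ed\,\E(v_k-V')^+ .
\]
Multiply by $h_kh_YS(k,Y)$, sum over $Y$, and use Eq.~\eqref{eq:flows}.
Every equilibrium, for every $\mu$, therefore satisfies
\begin{equation}\label{eq:key}
c\,G_k\le\eu B_k+\ed B_{k-1}\qquad(1\le k\le K).
\end{equation}
Without assessment errors, this is essentially the only constraint.

\begin{theorem}\label{thm:exact}
Assume \eqref{eq:noise} and let $\mu=0$.
Let $h$ be a positive distribution and $S$ a deterministic action rule other than ALLD.
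Some assessment rule makes $S$ an ESS with stationary state $h$ if and only if the reputations can be numbered so that
\begin{equation}\label{eq:exact}
B_k>0\quad(1\le k<K),\qquad c\,G_k<\eu B_k+\ed B_{k-1}\quad(1\le k\le K).
\end{equation}
The assessment rule can then be chosen to move donors by at most one step.
For $\mu>0$, the conditions remain necessary.
\end{theorem}

\begin{proof}
\emph{Necessity.}
Since $I>c$ in some context, $v$ is not constant.
Number the reputations by increasing $v$, and break ties by increasing $e$.
If $v_k<v_{k+1}$, irreducibility and Eq.~\eqref{eq:conservation} with $t=v_k$ give $B_k>0$.
Along a maximal block of tied values, $B_k$ is a concave function of $h_1+\dots+h_k$, because its slopes are $-e(k)$.
It is nonnegative at both ends of the block and positive at one of them, so it is positive inside.
Hence $B_k>0$ for all $1\le k<K$.
This makes Eq.~\eqref{eq:key} strict when $G_k=0$.
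When $G_k>0$, it is strict because $I>c$.

\emph{Sufficiency.}
Take $\Delta$ large.
If $G_k>0$, let a donor of reputation $k$ move only in contexts with $S=1$, as follows:
\[
\text{up after $z_\uparrow$, with probability }\frac{B_k}{\Delta G_kf_C(z_\uparrow)};\qquad
\text{down after $z_\downarrow$, with probability }\frac{B_{k-1}}{\Delta G_kf_C(z_\downarrow)}.
\]
If $G_k=0$, ignore the signal and use the probabilities $B_k/(\Delta h_k)$ and $B_{k-1}/(\Delta h_k)$.
The flow between $k$ and $k+1$ is $B_k/\Delta>0$ in each direction, so $h$ is a stationary state.
The values $v_k=k\Delta$ satisfy $h_k(v-Pv)_k=B_{k-1}-B_k=h_ke(k)$, which is Eq.~\eqref{eq:v}.
Where $S=1$ we get $I=(\eu B_k+\ed B_{k-1})/G_k>c$.
Where $S=0$ we get $I=0$.
Lemma~\ref{lem:ess} completes the proof.
\end{proof}

\subsection{Maximal cooperation with $K$ reputations}\label{sec:K}

When $\ell$ is small, Eq.~\eqref{eq:budget} makes every $B_k$ small.
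By Eq.~\eqref{eq:key}, each reputation can then supply only a small amount of help, so many reputations are needed.

To quantify this, put $\rho=b/c-1$ and $w_k=c+(b-c)\sum_{j>k}h_j$.
Then $w_0=b$, $w_K=c$, and $B_k\le\ell w_k$ by Eq.~\eqref{eq:budget}.
Eq.~\eqref{eq:key} gives
\[
c\,h_k[1-n^{\rm out}(k)]\le\ell\,\big[\eta w_k+\ed(b-c)h_k\big].
\]
Multiply by $\rho/w_k$, and use $w_k\ge c$ and $(b-c)h_k=w_{k-1}-w_k$:
\[
(1-\ed\rho\ell)\,\frac{w_{k-1}-w_k}{w_k}\le\rho\,\big[\eta\ell+h_kn^{\rm out}(k)\big].
\]
The fractions on the left sum to at least $\sum_k\ln(w_{k-1}/w_k)=\ln(b/c)$.
Therefore
\[
(1-\ed\rho\ell)\ln(b/c)\le\rho\ell\,(\eta K+1),
\]
an inequality that also holds trivially when its left side is negative.
Solving for $\ell$ proves the lower bound in the next theorem.
Appendix~\ref{app:ladder} proves the upper bound.

\begin{theorem}\label{thm:K}
Assume \eqref{eq:noise}, and define
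\[
\kappa=\frac{\ln(b/c)}{(b/c-1)\,\eta},\qquad K_0=\frac{1+\ed\ln(b/c)}{\eta}.
\]
For all $K\ge2$ and $0\le\mu<1/2$,
\[
\frac{\kappa}{K+K_0}\ \le\ \ell^*(K,\mu)\ \le\ \frac{\kappa}{K}+O\!\left(\frac{\ln K}{K^{3/2}}+\sqrt{\mu}\right).
\]
The lower bound holds for every equilibrium.
The upper bound is achieved by an ESS whose stationary state attracts every initial reputation distribution.
In particular, $K\ell^*(K,\mu)\to\kappa$ when $K\to\infty$ and $\mu K^2\to0$.
\end{theorem}

Hence, when $\mu=0$, observation noise imposes no threshold on $b/c$ beyond $b>c$.
Nearly full cooperation is stable for any signal satisfying \eqref{eq:noise}, provided there are enough reputations.

\subsection{Maximal cooperation with assessment errors}\label{sec:mu}

Assessment errors erase a player's position on the scale, which limits what additional reputations can do.
Let $\zeta$ be a standard normal variable and put $\psi(a)=\E(\zeta-a)^+$.
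This function is positive and decreasing, so the equation
\begin{equation}\label{eq:a}
a=(b/c-1)\,\psi(a)
\end{equation}
has a unique solution $a>0$.

\begin{theorem}\label{thm:mu}
Assume \eqref{eq:noise}, and let $\kappa'=\psi(a)/\chi$.
As $\mu\to0$,
\[
\inf_K\ell^*(K,\mu)=\kappa'\sqrt{\mu}+O(\mu).
\]
The lower bound holds for every equilibrium.
The upper bound is achieved by an ESS whose stationary state attracts every initial reputation distribution.
\end{theorem}

\begin{proof}[Proof of the lower bound]
We replace the function $(v-t)^+$ in the conservation law by an average over normally distributed thresholds.
Set
\[
\sigma=c/\chi,\qquad s=\sigma/\sqrt{2\lambda},\qquad \ell_0=\kappa'\sqrt\mu=\lambda s\psi(a)/c,\qquad \Phi(x)=\E(x-sa-s\zeta)^+ .
\]
Then $\phi=\Phi'$ is a normal distribution function, with $0<\phi'\le1/s$ and $|\phi''|\le1/s^2$.
Direct integration gives $x\phi(x)-\Phi(x)=sa\,\phi(x)-s^2\phi'(x)$ and $\Phi(0)=s\psi(a)$.
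By Eq.~\eqref{eq:a},
\begin{equation}\label{eq:gauss}
\lambda\,[x\phi(x)-\Phi(x)+\Phi(0)]=\ell_0\,[c+(b-c)\phi(x)]-\tfrac12\sigma^2\phi'(x).
\end{equation}

Normalize $v$ so that a reputation produced by an error has mean value zero.
Let $V=v(X)$ be the value of a random donor.
Let $V+W$ be the value of the reputation drawn from $R$, before any error.
Eq.~\eqref{eq:v} reads $\delta\,\E[W\mid X]=\lambda V-e(X)$.
Stationarity and Jensen's inequality give
\[
\E\Phi(V)\ge\delta\,\E\Phi(V+W)+\lambda\Phi(0).
\]
Write $\Phi(V+W)=\Phi(V)+\phi(V)W+\Gamma$, where $\Gamma\ge0$ by convexity.
With Eq.~\eqref{eq:gauss}, we obtain
\begin{equation}\label{eq:master}
\E[e\,\phi(V)]\ \ge\ \ell_0\,[c+(b-c)\E\phi(V)]+\delta\,\E\Gamma-\tfrac12\sigma^2\E\phi'(V).
\end{equation}
Equality holds if errors always produce the value zero.

It remains to bound $\Gamma$ using the incentives.
Put
\begin{equation}\label{eq:t}
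t(z)=c\,[1-L(z)]/\chi^2,\qquad T=\max_z|t(z)|.
\end{equation}
Under $f_C$, the variable $t(z)$ has mean zero and variance $\sigma^2$.
As a function of $W$, the remainder $\Gamma$ is convex and vanishes at $0$ together with its derivative.
On $[-T,T]$ its second derivative is at least $\omega=(\phi'(V)-T/s^2)^+$.
Hence, for every $W$,
\[
\Gamma\ge\omega\max_{|t|\le T}\big(tW-t^2/2\big)\ge\omega\,\big(t(z)W-t(z)^2/2\big).
\]
Condition on a context with $S>0$ and on cooperation.
The inequality $I\ge c$ gives $\E[t(z)W]\ge\sigma^2/\delta\ge\sigma^2$, so the conditional mean of $\Gamma$ is at least $\omega\sigma^2/2$.
Donors fail to cooperate with probability $\ell$, and $\phi'\le1/s$.
Thus
\[
\delta\,\E\Gamma-\tfrac12\sigma^2\E\phi'(V)\ge-\tfrac12\sigma^2\big[(\ell+\lambda)/s+T/s^2\big].
\]
If $\ell<\ell_0$, the right side is $-O(\mu)$.
Eqs.~\eqref{eq:budget} and~\eqref{eq:master} then give $c\,(\ell_0-\ell)\le O(\mu)$, uniformly in $K$.
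\end{proof}

Appendix~\ref{app:walk} proves the upper bound.
Together, the two theorems determine the order of the loss in all regimes.

\begin{corollary}\label{cor:order}
Under \eqref{eq:noise}, $\ell^*(K,\mu)=\Theta(1/K+\sqrt\mu)$ uniformly in $K\ge2$ and $0\le\mu<1/2$.
\end{corollary}

\begin{proof}
Only the lower bound for $\mu$ bounded away from zero remains.
An effective assessment rule that is feasible at one error rate is feasible at every smaller one.
Hence $\ell^*$ is nondecreasing in $\mu$, and the bound for small $\mu$ suffices.
\end{proof}

\section{Special cases}\label{sec:special}

We now identify which features of a norm matter for these results.
Assumption~\eqref{eq:noise} remains in force.

\subsection{Action rules that ignore the donor's reputation}

Many familiar norms, including Simple Standing and Stern Judging, prescribe actions from the recipient's reputation alone.
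Such action rules face a loss that no refinement of the scale removes.

\begin{corollary}\label{cor:second}
For every $K$ and $\mu$, an equilibrium with $S(X,Y)=S(Y)$ and $\ell<1$ satisfies
\[
b\,\eu\ge c\qquad\text{and}\qquad \ell\ge\frac{c}{c+b\,\ed}.
\]
If $\mu=0$ and $b\eu>c$, every larger $\ell<1$ is attained by an ESS of this kind with $K=2$.
\end{corollary}

\begin{proof}
Here $G_k=h_k(1-\ell)$ and $e(k)=b\,[S(k)-(1-\ell)]$.
Hence $B_1\le h_1b(1-\ell)$ and $B_{K-1}\le h_Kb\ell$.
Eq.~\eqref{eq:key} at $k=1$ and $k=K$ gives the two inequalities.
For the converse, apply Theorem~\ref{thm:exact} to $h=(\ell,1-\ell)$, $S(1)=0$ and $S(2)=1$, for which $B_1=b\ell(1-\ell)$.
\end{proof}

This parallels known limits on sanctions that destroy surplus~\cite{AMP,Dellarocas,XS}.
It shows that the gains in Theorem~\ref{thm:K} require donors to act on their own reputation.

\subsection{Binary norms with implementation and perception errors}\label{sec:binary}

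With two reputations, noise can rule out cooperation altogether.

\begin{corollary}\label{cor:binary}
If $K=2$, $b\eu\le c$ and $(b-c)\ed\le c$, then every ESS has the action rule ALLD.
\end{corollary}

\begin{proof}
Otherwise Eq.~\eqref{eq:exact} holds for some numbering.
Expanding Eq.~\eqref{eq:e} and dropping the nonpositive terms in $S(1,1)$ and $S(2,1)$ gives
\[
B_1\le h_1h_2\,\big[S(1,2)(bh_1+ch_2)+S(2,2)(b-c)h_2\big].
\]
If $S(1,2)=1$, then $B_1\le bh_1h_2\le bG_1$, so $c<b\eu$.
If $S(1,2)=0$, then $0<B_1\le(b-c)G_2$, so $c<(b-c)\ed$.
\end{proof}

In~\cite{GHM}, intended help fails with probability $\mu_e$, and a defection looks like cooperation with probability $\epsilon_{DC}$.
The signal is then binary.
It is favorable with probability $p=1-\mu_e(1-\epsilon_{DC})$ after $C$, and with probability $\epsilon_{DC}$ after $D$.
Both $b$ and $c$ are multiplied by $1-\mu_e$, which leaves their ratio unchanged.
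For $0<\mu_e<1$ and $\epsilon_{DC}<1$, assumption~\eqref{eq:noise} holds, with
\[
\eu=\frac{(1-\mu_e)(1-\epsilon_{DC})}{p},\qquad \ed=\frac{1-\mu_e}{\mu_e},\qquad \chi^2=\eu\ed .
\]
Take, for example, $\mu_e=\epsilon_{DC}=0.1$ and $b/c=1.1$.
By Corollaries~\ref{cor:second} and~\ref{cor:binary}, no binary ESS sustains any cooperation.
Neither does any ESS whose action rule ignores the donor's reputation.
Yet general norms have $\ell^*(K,0)\sim\kappa/K$ with $\kappa\approx0.096$, and their floor under assessment errors has $\kappa'\approx0.134$.

\subsection{Norms with costly punishment}

Suppose a donor may also pay $\alpha>0$ to reduce the recipient's payoff by $\beta>0$.
With binary reputations, this option helps in some parameter regions~\cite{OIN,Murase}.
To include its costs, we now define $\ell$ as the relative payoff loss $1-\pi/(b-c)$.

\begin{corollary}
With costly punishment, the lower bounds of Theorems~\ref{thm:K} and~\ref{thm:mu} hold for every equilibrium, however punishment is perceived.
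If punishment produces an additional signal of its own, the upper bounds hold too.
The constants $\kappa$ and $\kappa'$ are unchanged.
\end{corollary}

\begin{proof}
Let $n^{\rm out}(X)$ be the probability of not cooperating.
Since $\pi\le(b-c)(1-\E n^{\rm out})$, we have $\E n^{\rm out}\le\ell$.
The excess payoff satisfies $e\le c\,n^{\rm out}+(b-c)\ell$, so Eq.~\eqref{eq:budget} persists.
Deviations from $C$ to $D$ still force $I\ge c$ wherever residents cooperate.
Apart from stationarity and Eq.~\eqref{eq:v}, the lower bounds used only these three facts.

For the upper bounds, keep the same norms, and assess a punisher using a signal drawn from $f_D$.
Punishment then has the reputational effect of defection at a higher cost.
The prescribed action remains strictly best in every context, and the proof of Lemma~\ref{lem:ess} applies.
\end{proof}

\section*{Discussion}

We have determined the order of the least cooperation that a stable public norm must lose to noise.
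We have also found the leading constant, both when assessment errors are negligible and when the number of reputations is unrestricted.
The two limits depend on different features of the signal.
When reputations are scarce, only the extreme likelihood ratios matter, through $\eta$.
When reputations are plentiful but occasionally erased, the whole distribution matters, through $\chi^2$.
By Corollary~\ref{cor:order}, on the order of $\mu^{-1/2}$ reputations are necessary and sufficient to come within a constant factor of the floor.

The results also give justified defection a second role.
In the leading eight, it allows a good donor to sanction without being sanctioned.
In our ladders, the same refusal is also a reward, because only high-ranking donors are spared the cost.
One withheld donation then supplies incentives at both ends of the scale.

Several questions remain.
Our norms use stochastic assessments that are tuned to the game and the noise.
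We do not know whether deterministic assessments reach the same constants.
Theorem~\ref{thm:exact} concerns stationary states; we prove global convergence of reputations only for the norms in the appendices.
We have not studied whether evolution selects these norms, nor what happens when assessments are private.

\appendix

\section{Ladder norms: the upper bound in Theorem~\ref{thm:K}}\label{app:ladder}

In both constructions, a resident's transition probabilities do not depend on the recipient, once they are averaged over the signal.
The matrix $P$ is then independent of $h$, and $\dot h=hP-h$ is linear.
Since $P$ is irreducible, the stationary state is unique and globally attracting.

\begin{lemma}\label{lem:ladder}
There are constants $\gamma_0,C_1>0$, depending only on $b,c,f_C,f_D$, with the following property.
Suppose
\[
0<\tau\le\tfrac13,\qquad 0<\xi\le\tfrac12,\qquad \tau\ln(1/\tau)\le\gamma_0\xi,\qquad \sqrt\mu\le\gamma_0\xi\tau^2 .
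\]
Then for every $K\ge(1+C_1\xi)\kappa/\tau^2$ there is an ESS with $\ell\le(1+3\xi)\tau^2$ and with $P$ independent of $h$.
\end{lemma}

\begin{proof}
We take $\gamma_0$ sufficiently small; the implied constants do not depend on it.
Note that $\tau\le\gamma_0\xi$.

\emph{Action rule.}
Put $\varepsilon=\xi\tau^2$.
Represent the population by $[0,1]$, divided into five consecutive zones $Z_1,\dots,Z_5$.
Their lengths and the action rule are shown in Table~\ref{tab:ladder}.
The defection rate is $\ell=\tau^2+3\varepsilon-2\varepsilon^2$, which satisfies the claimed bound.

\begin{table}[h]
\centering
\begin{tabular}{cc|ccccc|c}
\toprule
Donor & Length & $Z_1$ & $Z_2$ & $Z_3$ & $Z_4$ & $Z_5$ & $e$, up to $O(\tau^2)$\\
\midrule
$Z_1$ & $\varepsilon$ & $D$&$D$&$D$&$D$&$D$ & $-(b-c)$\\
$Z_2$ & $\tau$ & $D$&$C$&$C$&$C$&$C$ & $-b\tau$\\
$Z_3$ & $1-2\tau-2\varepsilon$ & $D$&$C$&$C$&$C$&$C$ & $0$\\
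$Z_4$ & $\tau$ & $D$&$D$&$C$&$C$&$C$ & $c\tau$\\
$Z_5$ & $\varepsilon$ & $D$&$D$&$D$&$D$&$D$ & $c$\\
\bottomrule
\end{tabular}
\caption{{\bf Action rule of the ladder norm.} The middle columns refer to the recipient's zone. The last column follows from Eq.~\eqref{eq:e}.}
\label{tab:ladder}
\end{table}

Let $B(y)=\int_y^1e=-\int_0^ye$.
This function is linear on each zone.
Up to factors $1+O(\tau)$, its values at the four inner boundaries are
\[
(b-c)\varepsilon,\qquad b\tau^2+(b-c)\varepsilon,\qquad c\tau^2+c\varepsilon,\qquad c\varepsilon .
\]
On $J=Z_2\cup Z_3\cup Z_4$ we therefore have $B>0$, $1/B=O(1/\varepsilon)$, $B=O(\tau^2)$ and $|B'|=O(\tau)$.

If a positive linear function runs from $x$ to $x'$ over an interval, the mean of its reciprocal is $\ln(x'/x)/(x'-x)$.
This mean decreases in both $x$ and $x'$.
Thus the integral of $1/B$ over $Z_3$ is at most $(1+O(\tau))\ln(b/c)/[(b-c)\tau^2]$.
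Over $Z_2$ and $Z_4$ it is $O(\tau^{-1}\ln(1/\tau))$.
Consequently,
\begin{equation}\label{eq:integral}
\frac c\eta\int_J\frac{dy}{B(y)}\le(1+O(\xi))\,\frac{\kappa}{\tau^2}.
\end{equation}

\emph{Levels.}
Let $Z_1$ and $Z_5$ each be one level.
Put $j_0=(1-\xi)\eta/c$.
Cut each of the other zones into the fewest intervals that have equal integrals of $1/B$, each at most $j_0$.
Every such zone has an integral of order at least $1/\tau$, so each piece has an integral of at least $j_0/2$.
Number all the resulting levels $1,\dots,m$ from left to right.
By Eq.~\eqref{eq:integral}, $m\le(1+C_1\xi)\kappa/\tau^2\le K$ for a suitable $C_1$.

Let $h_k$ be the length of level $k$.
Then $B_k$ is the value of $B$ at its right endpoint.
Within an inner level, $\ln B$ varies by at most $\int|B'|/B=O(\tau)$.
It follows that, for a constant $C_2$,
\begin{align}
c\,h_k&\le(1-\xi/2)\,\eta\min\{B_{k-1},B_k\} &&(1<k<m),\label{eq:slack}\\
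\max\{B_{k-1},B_k\}&\le C_2h_k &&(1\le k\le m).\label{eq:size}
\end{align}
For $k=1$ and $k=m$, Eq.~\eqref{eq:size} holds because $e$ is bounded.

Distribute the $K$ reputations among the levels, giving each level at least one.
Let $\nu_k$ be the share of reputations in level $k$.
The assessment rule will choose a level and then a uniformly random reputation within it.
It therefore suffices to follow levels, on which errors have the distribution $\nu$.

\emph{Assessment rule.}
Put $\Delta=4C_2/\min_zf_C(z)$ and $v_k=k\Delta$.
Let $\bar v=\sum_k\nu_kv_k$ and $g_k=\sum_{i>k}(h_i-\nu_i)$.
For $0\le k\le m$, define upward and downward flows by
\begin{equation}\label{eq:ud}
\Delta u_k=B_k+\lambda\sum_{i\le k}h_i(v_i-\bar v)-\lambda\Delta\sum_{i<k}g_i,\qquad d_k=u_k-\lambda g_k .
\end{equation}
Summation by parts shows that both vanish at $k=m$, and they clearly vanish at $k=0$.
For $0<k<m$, both $\Delta u_k$ and $\Delta d_k$ differ from $B_k$ by at most
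\begin{equation}\label{eq:close}
3\lambda\Delta m=O(\gamma_0^2\xi\varepsilon)\le\xi B_k/4 .
\end{equation}

Where $S=0$, ignore the signal.
Move a donor of level $k$ up with probability $u_k/(\delta h_k)$ and down with probability $d_{k-1}/(\delta h_k)$.
Where $S=1$, move the donor up only after $z_\uparrow$ and down only after $z_\downarrow$.
Use the same probabilities, divided by $f_C(z_\uparrow)$ and $f_C(z_\downarrow)$ respectively.
Otherwise keep the level.
By Eqs.~\eqref{eq:size} and~\eqref{eq:close}, all these probabilities lie in $[0,1/2]$, and $P$ is irreducible.
By construction, $P$ does not depend on $h$.

\emph{Verification.}
The identity $u_k-d_k=\lambda g_k$ says that the mass above level $k$ is unchanged by an update.
So $h$ is stationary.
By Eq.~\eqref{eq:ud},
\[
h_k(v-Pv)_k=\Delta(d_{k-1}-u_k)+\lambda h_k(v_k-\bar v)=B_{k-1}-B_k=h_ke(k).
\]
So $v$ solves Eq.~\eqref{eq:v}.
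Where $S=0$ we have $I=0$.
Where $S=1$, Eqs.~\eqref{eq:slack} and~\eqref{eq:close} give
\[
I=\frac{\Delta(\eu u_k+\ed d_{k-1})}{h_k}\ge\frac{1-\xi/4}{1-\xi/2}\,c>c .
\]
The norm is an ESS by Lemma~\ref{lem:ess}.
\end{proof}

To prove the upper bound, fix a large constant $M$ and set $\xi=M(K^{-1/2}\ln K+K\sqrt\mu)$.
If $\xi\le1/2$, take $\tau^2=(1+C_1\xi)\kappa/K$.
For $M$ large enough, Lemma~\ref{lem:ladder} applies.
It gives $\ell\le(1+O(\xi))\kappa/K$, which is the claimed bound.

If $\xi>1/2$, then either $K$ is bounded by a constant, or $\mu>0$ and $K>K'=\lfloor1/(4M\sqrt\mu)\rfloor$.
In the second case, if $\mu$ is small, choose $\xi$ and $\tau$ as above for $K'$.
The lemma also covers $K>K'$, and it gives $\ell=O(1/K')=O(\sqrt\mu)$.
In the remaining cases, $K^{-3/2}\ln K+\sqrt\mu$ is bounded away from zero, and ALLD satisfies the bound. \qed

\section{Random-walk norms: the upper bound in Theorem~\ref{thm:mu}}\label{app:walk}

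We keep the notation of Section~\ref{sec:mu} and take $\mu$ small.
Note that $\lambda=\Theta(s^{-2})$ and $\ell_0=\Theta(s^{-1})$.
At first we allow a stochastic action rule, and we let all errors lead to one level.
The last step removes both simplifications.

\paragraph{Reputation dynamics.}
Put $Q=s\ln s$, $M=2(b+T+1)$ and $\theta=\frac12\sqrt{bc\,\ell_0}$.
The levels are the points $x\in s^{-1}\mathbb Z$ with $|x|\le2Q+M$.
Level $x$ will have value $x$ and excess payoff $e(x)=(b-c)\ell_0+u(x)$, where
\[
u(x)=\begin{cases}
c/2 & x>2Q\quad\text{(upper edge)},\\
\theta & Q<x\le2Q\quad\text{(top)},\\
0 & |x|\le Q\quad\text{(middle)},\\
-\theta & -2Q\le x<-Q\quad\text{(bottom)},\\
-(b-c)/2 & x<-2Q\quad\text{(lower edge)}.
\end{cases}
\]
With $t(z)$ from Eq.~\eqref{eq:t}, send a donor of level $x$ to
\[
\frac{x-e(x)+(1+1/s)\,t(z)\,\mathbf 1\{|x|\le2Q\}}{\delta},
\]
rounded at random to a neighboring grid point so as to preserve the mean.
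For now, $z$ is drawn from $f_C$.
With probability $\lambda$, the donor is sent to level $0$ instead.

Since $\lambda x=O(s^{-1}\ln s)=o(\theta)$, the step $W$ before errors satisfies $|W|\le M$, and it points inward on the edges.
The chain therefore stays on the given levels.
Let $h$ be its unique stationary distribution.
By construction, $v(x)=x$ satisfies $v=e+Pv$, and hence $\E e=0$.
Write $\tau_+$, $\tau_-$ and $\varepsilon$ for the masses of the top, the bottom and the two edges together.

\paragraph{Stationary masses.}
For $x>Q$, the mean step is at most $-\theta/2$.
Put $\gamma=\theta/(2M^2)$.
The bound $\exp(y)\le1+y+y^2$ for $|y|\le1$ gives $\E[\exp(\gamma W)\mid x]\le1$ at these levels.
For $x\le Q$, we have $\exp(\gamma(x+W-Q))\le3$.
By stationarity, $F=\E\exp(\gamma(V-Q))$ satisfies $F\le\delta(F+3)+\lambda$, so $F\le3/\lambda$.
For $x<-Q$, the mean step is at least $\theta/2$, and the same argument applies to $-V$.
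Markov's inequality gives
\[
\varepsilon\le6\lambda^{-1}\exp(-\gamma Q)=O(s^{-2}),
\]
because $\gamma Q$ has order $\sqrt s\ln s$.

Away from the edges, $\E[W^2\mid x]=\sigma^2+O(1/s)$.
Taylor's formula gives $\Gamma=\phi'(V)W^2/2+O(s^{-2})$.
Since $\phi'\le1/s$, it follows that $\delta\,\E\Gamma-\frac12\sigma^2\E\phi'(V)=O(s^{-2})$.
Eq.~\eqref{eq:master} used only stationarity and $v=e+Pv$, and here it holds with equality.
Therefore
\[
\E[u(V)\phi(V)]=c\ell_0+O(s^{-2}).
\]
By the normal tail bound, $\phi$ is within $O(s^{-2})$ of $1$ above $Q$, and of $0$ below $-Q$.
Using also $\E e=0$, we conclude that
\begin{equation}\label{eq:masses}
\theta\tau_+=c\ell_0+O(s^{-2}),\qquad \theta\tau_-=b\ell_0+O(s^{-2}).
\end{equation}

\paragraph{Action rule.}
We now choose refusals that produce exactly the excess payoff $e$.
Edge donors always refuse.
Any other donor $x$ refuses a recipient $y$ with probability
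\[
n(x,y)=q_1\mathbf 1_{\rm top}(x)\mathbf 1_{\rm bottom}(y)+q_2\mathbf 1_{\rm top}(x)+q(y),
\]
where
\[
q_1=\min\Big\{\frac{\theta}{c\tau_-},\frac{\theta}{b\tau_+}\Big\},\qquad q_2=\frac\theta c-q_1\tau_-,
\]
and, with $\bar q=\E q$,
\[
(1-\varepsilon)\,q(y)=\begin{cases}
\theta/b-q_1\tau_+ & \text{on the bottom},\\
[\,c-c\bar q-u(y)\,]/b & \text{on the edges},\\
0&\text{elsewhere}.
\end{cases}
\]
Averaging this definition gives a linear equation for $\bar q$.
Its unique solution satisfies $(1-\varepsilon)\bar q=\theta\tau_-/b-q_1\tau_+\tau_-+O(\varepsilon)$.

These are valid probabilities for small $\mu$.
Indeed, $q_1\to1/4$ by Eq.~\eqref{eq:masses}.
Both $q_2$ and the bottom value of $q$ are nonnegative and $O(\theta)$.
The two edge values of $q$ tend to $c/(2b)$ and $(b+c)/(2b)$, which lie in $(0,1)$.

Off the edges, $n^{\rm out}=\bar q+(\theta/c)\mathbf 1_{\rm top}$, and on the edges $n^{\rm out}=1$.
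At every level,
\[
n^{\rm in}=\varepsilon+q_2\tau_++q_1\tau_+\mathbf 1_{\rm bottom}+(1-\varepsilon)q .
\]
In each zone, $c\,n^{\rm out}-b\,n^{\rm in}-u$ thus equals the same constant $c\bar q-b(\varepsilon+q_2\tau_+)$.
So the excess payoff in Eq.~\eqref{eq:e} differs from the prescribed $e$ by a constant.
Both have mean zero, so they agree.
By Eq.~\eqref{eq:masses}, the defection rate is
\[
\ell=\varepsilon+(1-\varepsilon)\bar q+\frac{\theta\tau_+}{c}
=\max\Big\{\frac{\theta\tau_+}{c},\frac{\theta\tau_-}{b}\Big\}+O(\varepsilon)=\ell_0+O(\mu).
\]

\paragraph{Deterministic actions and uniform errors.}
Fix $\mu$ and take a large integer $N$.
For each nonzero level, create one reputation for each tag $i\in\{0,\dots,N-1\}$.
For level $0$, create $N$ reputations per tag.
Set $n(x,y)=1$ for edge donors.
A donor of level $x$ and tag $i$ refuses a recipient of level $y$ and tag $j$ exactly when
\[
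(i+j)\bmod N<\lfloor N\,n(x,y)\rfloor .
\]
The assessment rule chooses the new level as above, and then a uniformly random reputation in that level.
Where cooperation is prescribed, it uses the observed signal.
Where defection is prescribed, it uses an independent draw from $f_C$.
The resident matrix $P$ is then independent of $h$, and it is irreducible because $\mu>0$.

In the stationary state, tags are uniform and independent of levels.
Payoffs and values therefore depend only on levels.
As $N\to\infty$, the refusal probabilities between levels tend to $n(x,y)$.
The level distribution $\nu$ of a uniform error tends to the point mass at $0$.

Let $P_0$ be the transition matrix on levels before errors, which does not depend on $N$.
The stationary distribution and a solution of Eq.~\eqref{eq:v} are
\[
h=\lambda\nu\,(\mathrm{Id}-\delta P_0)^{-1},\qquad v=(\mathrm{Id}-\delta P_0)^{-1}e .
\]
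Hence $h$, $e$, $v$ and $\ell$ converge to the quantities constructed above.
Where defection is prescribed, $I=0$.
Where cooperation is prescribed, the donor is not on an edge, and
\[
I\ \longrightarrow\ (1+1/s)\sum_z[f_C(z)-f_D(z)]\,t(z)=(1+1/s)\,c>c .
\]
Here $I$ depends only on the donor's level, and there are finitely many levels.
For large $N$, Lemma~\ref{lem:ess} thus gives an ESS with $\ell=\kappa'\sqrt\mu+O(\mu)$. \qed

\begin{thebibliography}{99}
\bibitem{NS} Nowak MA, Sigmund K. Evolution of indirect reciprocity. Nature. 2005;437:1291--1298.
\bibitem{OI04} Ohtsuki H, Iwasa Y. How should we define goodness? Reputation dynamics in indirect reciprocity. J Theor Biol. 2004;231:107--120.
\bibitem{OI06} Ohtsuki H, Iwasa Y. The leading eight: social norms that can maintain cooperation by indirect reciprocity. J Theor Biol. 2006;239:435--444.
\bibitem{MH} Murase Y, Hilbe C. Indirect reciprocity with stochastic and dual reputation updates. PLoS Comput Biol. 2023;19:e1011271.
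\bibitem{GHM} Glynatsi NE, Hilbe C, Murase Y. Exact conditions for evolutionary stability in indirect reciprocity under noise. arXiv:2509.08006; 2025.
\bibitem{TSM} Tanabe S, Suzuki H, Masuda N. Indirect reciprocity with trinary reputations. J Theor Biol. 2013;317:338--347.
\bibitem{MKB} Murase Y, Kim M, Baek SK. Social norms in indirect reciprocity with ternary reputations. Sci Rep. 2022;12:455.
\bibitem{OIN} Ohtsuki H, Iwasa Y, Nowak MA. Indirect reciprocity provides only a narrow margin of efficiency for costly punishment. Nature. 2009;457:79--82.
\bibitem{Kandori} Kandori M. Social norms and community enforcement. Rev Econ Stud. 1992;59:63--80.
\bibitem{CFW} Clark D, Fudenberg D, Wolitzky A. Record-keeping and cooperation in large societies. Rev Econ Stud. 2021;88:2179--2209.
\bibitem{FLM} Fudenberg D, Levine D, Maskin E. The folk theorem with imperfect public information. Econometrica. 1994;62:997--1039.
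\bibitem{XS} Xiao Y, van der Schaar M. Socially-optimal design of service exchange platforms with imperfect monitoring. arXiv:1310.2323; 2013.
\bibitem{XSZ} Xu J, van der Schaar M, Zame W. Designing practicable distributed exchange for online communities. arXiv:1108.5871; 2011.
\bibitem{HT} H\"orner J, Takahashi S. How fast do equilibrium payoff sets converge in repeated games? J Econ Theory. 2016;165:332--359.
\bibitem{Kawahara} Kawahara T. The chip strategies approximately achieve efficiency at the optimal rate. Working paper; 2019.
\bibitem{SW} Sugaya T, Wolitzky A. Monitoring versus discounting in repeated games. Econometrica. 2023;91:1727--1761.
\bibitem{HC} Hellman ME, Cover TM. Learning with finite memory. Ann Math Stat. 1970;41:765--782.
\bibitem{AMP} Abreu D, Milgrom P, Pearce D. Information and timing in repeated partnerships. Econometrica. 1991;59:1713--1733.
\bibitem{Dellarocas} Dellarocas C. Reputation mechanism design in online trading environments with pure moral hazard. Inf Syst Res. 2005;16:209--230.
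\bibitem{Murase} Murase Y. Costly punishment sustains indirect reciprocity under low defection detectability. arXiv:2409.09701; 2024.
\end{thebibliography}

\end{document}
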